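\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\setlist[enumerate]{label=(\alph*)}
\numberwithin{equation}{section}
\newcommand\R{\mathbb{R}}
\newcommand\CC{\mathcal C}
\newcommand\DD{\mathcal D}
\newcommand\MM{\mathcal M}
\newcommand\NN{\mathcal N}
\newcommand\PP{\mathcal P}
\newcommand\Sc{\mathcal S}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Duality-based single-level reformulations beyond convexity: a classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Karush--Kuhn--Tucker, Wolfe, and Mond--Weir reformulations of a bilevel optimization problem certify lower-level optimality by evaluating the data and their derivatives at a fixed number of points. All of them rest on some form of convexity. We ask when a reformulation of this kind can exist. Consider bounded polyhedral lower-level feasible sets in dimension at least two, and a class of smooth objective functions which contains the affine functions and is closed under nonnegative combinations and affine changes of variables. We show that the class admits such an exact reformulation if and only if its members are all convex, all concave, all polynomials of bounded degree, or all $4$-concave, i.e., have a nonpositive fourth derivative along every line. The last case rests on a new strong duality theorem for nonconvex problems over polytopes. It uses derivatives of order at most two at a bounded number of points of each face. The bound depends only on the dimension but is not explicit. Over a Euclidean ball, only the convex and the polynomial case admit a duality of this kind.
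\end{abstract}

\noindent\textbf{MSC:} 90C26, 90C30, 90C46, 26B25

\section{Introduction}\label{sec:intro}

In a bilevel optimization problem, some of the variables are required to be globally optimal for a parametric lower-level problem. This constraint compares one point with infinitely many others. Much of the theory depends on replacing it by finitely many equations and inequalities in the problem data.

The classical replacement is the lower-level Karush--Kuhn--Tucker (KKT) system, see \cite{DD}. More recently, the lower-level Lagrange, Wolfe, and Mond--Weir dual problems have been used, see \cite{OA}, \cite{LLZZ}, and \cite{LLZ}, respectively. Dempe and Mehlitz \cite{DM} compare these approaches and find that they share the shortcomings of the KKT reformulation. They stress that the duality-based ones make sense only under weak duality, and they list lower-level convexity, possibly in a generalized form, as a requirement of each.

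Without convexity, the first-order approach may give wrong answers, as shown by Mirrlees \cite{Mi}. It can be justified on directional neighborhoods under additional assumptions, see \cite{BYYZ}. Polynomial lower-level problems are accessible by algebraic methods, see \cite{NWY}, and concave ones through the vertices of a polyhedral feasible set, see \cite{HT}. Dual problems with higher derivatives go back to Mangasarian \cite{Ma}, but need convexity-type hypotheses as well. This raises the question whether some other duality theory could serve a different family of lower-level problems.

In this paper, we answer this question for bounded polyhedral feasible sets in dimension at least two. We consider all classes of smooth objective functions which contain the affine functions and are closed under nonnegative combinations and affine changes of variables. Besides convex functions, concave functions, and polynomials of bounded degree, exactly one further case occurs: the functions whose fourth derivative along every line is nonpositive. They include all quadratic and cubic polynomials, to which one may add terms like $-\exp(a^\top y)$ or $-\|y\|^4$. Their duality theory is built on the quadratic function
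\begin{equation}\label{eq:Q}
	Q_zf(y):=f(z)+\tfrac23\,\nabla f(z)^\top(y-z)+\tfrac16\,(y-z)^\top\nabla^2f(z)(y-z),
\end{equation}
which takes over the role of the linearization in Wolfe's dual problem. Any class not contained in one of these four fails, even if boundedly many arbitrary linear measurements of the objective function are allowed. In particular, neither a nonnegative fourth derivative nor a sign condition on the sixth derivative is of any use.

The closest result in spirit that we know is Nesterov's axiomatic derivation of convexity in \cite[Section~2.1.1]{Ne}: a class which contains the affine functions, is closed under nonnegative combinations, and has only globally minimal stationary points consists of convex functions. There, the certificate of optimality is prescribed, whereas here it is arbitrary. Finite certificates for convex objective functions are studied via Helly numbers in \cite{BCCWW}. Convexity of higher order is a classical notion, see \cite{Po}. We are not aware of an earlier duality theorem for $4$-concave functions of several variables. Ideas borrowed from other fields are credited where they are used.

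We proceed as follows. Section~\ref{sec:prelim} collects notation and quoted results. In Section~\ref{sec:bilevel}, we define the reformulations under consideration and state the classification. The new duality theory is developed in Section~\ref{sec:duality}, and the classification is proved in Section~\ref{sec:class}. Section~\ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Smooth means infinitely differentiable. We write $D^jf(y)[v]^j$ for the $j$th derivative of $s\mapsto f(y+sv)$ at $0$, and $\mathsf j^rf(y)$ for the vector of all partial derivatives of $f$ at $y$ of order $0,\dots,r$. The polynomials on $\R^m$ of degree at most $d$ form the space $\PP_d$. For a convex set $K$, the linear space parallel to its affine hull is $L_K$. Faces of a polytope are nonempty, and the polytope is one of its faces.

A function $f$ which is smooth near a convex set $K$ is called \emph{$4$-concave} on $K$ if
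\[
	\forall y\in K,\ \forall v\in L_K\colon\quad D^4f(y)[v]^4\leq0.
\]
If no set is mentioned, $K=\R^m$ is meant.

Homogeneity always means positive homogeneity. If $R$ is homogeneous of degree $3$, then Euler's identity gives
\begin{equation}\label{eq:euler}
	D^jR(z)[z,\cdot,\dots,\cdot]=(4-j)\,D^{j-1}R(z),\qquad j=1,\dots,4.
\end{equation}
Hence, the cubic Taylor polynomial of $R$ at $z$ is $v\mapsto\frac16D^3R(z)[v]^3$.

\subsection{Quoted results}

Besides the minimax theorem and the Schauder--Tychonoff fixed point theorem, we need the following facts.

\begin{proposition}\label{prop:tools}
\begin{enumerate}
\item\label{it:forster} \textup{(Forster \cite{Fo})} Let $\Omega\subset\R^N$ be finite with $|\Omega|\geq N$, and let any $N$ of its elements be linearly independent. Then there is an invertible matrix $T$ such that the unit vectors $\hat\omega:=T\omega/\|T\omega\|$ satisfy $\sum_{\omega\in\Omega}\hat\omega\hat\omega^\top=(|\Omega|/N)\,I$.
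\item\label{it:net} \textup{(Haussler--Welzl \cite{HW})} For each dimension $d$ and each $c>0$, there is an integer $k$ with the following property. The support of any finitely supported probability measure on $\R^d$ has a subset of at most $k$ points which meets every closed halfspace of measure at least $c$.
\item\label{it:tarski} \textup{(Tarski--Seidenberg, see \cite[Chapter~2]{BCR})} A subset of $\R^d$ defined by a first-order formula in polynomial equations and inequalities has the form $\{\xi\,|\,\exists u\in\R^s\colon H(\xi,u)=0\}$ for some integer $s$ and some polynomial $H$.
\end{enumerate}
\end{proposition}

In \ref{it:tarski}, one first eliminates quantifiers. Then one writes $q\geq0$ as $q-u^2=0$ and $q>0$ as $qu^2-1=0$, and expresses conjunctions by sums of squares and disjunctions by products.

\section{The optimistic bilevel optimization problem and explicit reformulations}\label{sec:bilevel}

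For smooth data $f\colon\R^n\times\R^m\to\R$, $A\colon\R^n\to\R^{p\times m}$, and $b\colon\R^n\to\R^p$, let $\Psi(x)$ be the set of global minimizers of
\begin{equation}\label{eq:llp}\tag{P$(x)$}
	\min_y\{f(x,y)\,|\,A(x)y\leq b(x)\}.
\end{equation}
Given $F\colon\R^n\times\R^m\to\R$ and $X\subset\R^n$, we study
\begin{equation}\label{eq:obop}\tag{OBOP}
	\min_{x,y}\{F(x,y)\,|\,x\in X,\ y\in\Psi(x)\}.
\end{equation}
The feasible set of \eqref{eq:llp} is assumed to be bounded for each $x\in X$. The functions $f(x,\cdot)$ are taken from a class of the following type.

\begin{definition}
A \emph{modeling class} is a set $\CC$ of smooth functions on $\R^m$ which contains all affine functions and is closed under nonnegative linear combinations and under composition with invertible affine maps of $\R^m$.
\end{definition}

The convex, the concave, and the $4$-concave functions form modeling classes, and so does $\PP_d$ for $d\geq1$. Pseudo- and quasi-convex functions do not, as these properties are lost under addition. Next, we formalize what the KKT, Wolfe, and Mond--Weir reformulations have in common.

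\begin{definition}\label{def:ref}
A modeling class $\CC$ has an \emph{explicit reformulation} for $p$ constraints if there are integers $\kappa,r,s$ and a polynomial $H$ with the following property. Whenever $f\in\CC$, the set $K=\{w\,|\,Aw\leq b\}$ with $A\in\R^{p\times m}$ and $b\in\R^p$ is bounded, and $y\in K$, the point $y$ minimizes $f$ over $K$ if and only if
\begin{equation}\label{eq:H}
	H\bigl(A,b,y,z_1,\dots,z_\kappa,\mathsf j^rf(y),\mathsf j^rf(z_1),\dots,\mathsf j^rf(z_\kappa),u\bigr)=0
\end{equation}
for some $z_1,\dots,z_\kappa\in\R^m$ and $u\in\R^s$.
\end{definition}

Suppose that such a reformulation exists and that $f(x,\cdot)\in\CC$ for all $x\in X$. Replace $y\in\Psi(x)$ in \eqref{eq:obop} by $A(x)y\leq b(x)$ and the smooth equation \eqref{eq:H} for the data at $x$. This gives a single-level problem in $(x,y,z,u)$ whose feasible set projects onto that of \eqref{eq:obop}. In particular, the global minimizers of both problems correspond to each other.

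Reformulations containing an implicitly known value function are not covered by Definition~\ref{def:ref}. Our negative results apply to the following weaker notion, which does not restrict the form of the constraints.

\begin{definition}
A modeling class $\CC$ has a \emph{finite duality} on a nonempty compact set $K\subset\R^m$ if there is an integer $J$ such that, for each $f\in\CC$, there are linear functionals $\lambda_1,\dots,\lambda_J$ on $C^\infty(\R^m)$ with
\[
	h\in\CC,\quad\lambda_j(h)=\lambda_j(f)\ \ (j=1,\dots,J)\qquad\Longrightarrow\qquad\min_Kh\geq\min_Kf.
\]
\end{definition}

For instance, consider any dual problem which sees $f$ only through $J$ values of $f$ and its derivatives, at points determined by the dual variables. If it satisfies weak duality and strong duality with attainment on $\CC$, then the evaluations at a dual solution provide a finite duality.

\begin{theorem}\label{thm:main}
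Let $m\geq2$ and $p\geq m+1$, and let $\CC$ be a modeling class on $\R^m$. Then the following statements are equivalent.
\begin{enumerate}
\item\label{it:ref} The class $\CC$ has an explicit reformulation for $p$ constraints.
\item\label{it:dual} The class $\CC$ has a finite duality on some polytope with nonempty interior.
\item\label{it:four} All members of $\CC$ are convex, or all are concave, or all are $4$-concave, or $\CC\subset\PP_d$ for some $d$.
\end{enumerate}
Moreover, $\CC$ has a finite duality on the Euclidean unit ball if and only if all its members are convex or $\CC\subset\PP_d$ for some $d$.
\end{theorem}

\section{Duality for $4$-concave functions}\label{sec:duality}

\subsection{A second-order dual problem}

The function $Q_zf$ from \eqref{eq:Q} need not be a minorant of $f$. However, it underestimates $f$ at stationary points. The next lemma is a case of the classical two-point Hermite--Obreshkov formula.

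\begin{lemma}\label{lem:weak}
Let $f$ be $4$-concave on a convex set $K$. Then
\[
	\forall y,z\in K\colon\quad Q_zf(y)\leq f(y)+\tfrac13\,\nabla f(y)^\top(z-y).
\]
\end{lemma}
\begin{proof}
Set $\phi(s):=f(y+s(z-y))$ and $\psi(s):=\phi(s)-\frac23s\phi'(s)+\frac16s^2\phi''(s)$. Then $\psi(0)=\phi(0)$, $\psi'(0)=\frac13\phi'(0)$, and $\psi(1)=Q_zf(y)$. Since $\psi''(s)=\frac16s^2\phi''''(s)\leq0$ on $[0,1]$, we have $\psi(1)\leq\psi(0)+\psi'(0)$.
\end{proof}

Our main technical result says that a bounded number of these quadratic functions keeps above the minimal value of $f$ on all of $K$. It is proved in Sections~\ref{sec:hom} and~\ref{sec:cover}.

\begin{theorem}\label{thm:cover}
For each $m$, there is an integer $k=k(m)$ with the following property. If $K\subset\R^m$ is nonempty, compact, and convex, and $f$ is $4$-concave on $K$, then there are $z_1,\dots,z_k\in K$ such that
\[
	\forall y\in K\colon\quad\max_{j=1,\dots,k}Q_{z_j}f(y)\geq\min_Kf.
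\]
\end{theorem}

For a polytope $K$, we introduce $k$ dual variables $z_{\Sigma,1},\dots,z_{\Sigma,k}$ for each face $\Sigma$ and consider
\begin{equation}\label{eq:D}\tag{D$_\textup{q}$}
	\max_{t,z}\Bigl\{t\,\Bigm|\,z_{\Sigma,1},\dots,z_{\Sigma,k}\in\Sigma\ \text{ and }\ t\leq\min_{w\in\Sigma}\max_jQ_{z_{\Sigma,j}}f(w)\ \text{ for all faces }\Sigma\Bigr\}.
\end{equation}
The function $f$ enters \eqref{eq:D} only through the vectors $\mathsf j^2f(z_{\Sigma,j})$.

\begin{theorem}\label{thm:duality}
Let $f$ be $4$-concave on a nonempty polytope $K\subset\R^m$, and let $k=k(m)$.
\begin{enumerate}
\item Each feasible point $(t,z)$ of \eqref{eq:D} satisfies $t\leq\min_Kf$.
\item Problem \eqref{eq:D} has a feasible point with $t=\min_Kf$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y$ minimize $f$ over $K$, and let $\Sigma$ be the face containing $y$ in its relative interior. Then $\nabla f(y)^\top(z-y)=0$ for all $z\in\Sigma$. Lemma~\ref{lem:weak} gives $t\leq\max_jQ_{z_{\Sigma,j}}f(y)\leq f(y)$, which is the first assertion. For the second one, apply Theorem~\ref{thm:cover} to each face $\Sigma$ and use $\min_\Sigma f\geq\min_Kf$.
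\end{proof}

\begin{example}
For $x>0$, the problem $\min_y\{y^2-y^4\,|\,-x\leq y\leq x\}$ has the optimal value $\min\{0,x^2-x^4\}$. Weak Wolfe duality fails for $x>1$, since $y=0$ is stationary with value $0$. In \eqref{eq:D}, the two vertices contribute the constraint $t\leq x^2-x^4$. For the face $[-x,x]$, the choice $z=0$ gives $Q_0f(w)=w^2/3$ and thus the constraint $t\leq0$. Together, they reproduce the optimal value for every $x>0$.
\end{example}

\subsection{Homogeneous $4$-concave functions}\label{sec:hom}

We first treat a model situation on the open orthant $O:=(0,\infty)^N$, where $N\geq2$. Let $\Sc$ be the convex cone of smooth functions $R\colon O\to\R$ which are homogeneous of degree $3$ and satisfy, for all $z\in O$,
\begin{align}
	D^4R(z)[v]^4&\leq0&&\text{for all }v\in\R^N,\label{eq:S1}\\
	D^3R(z)[v]^3&\geq0&&\text{for all }v\in\R^N_+\text{ with at most two nonzero entries.}\label{eq:S2}
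\end{align}
Let $\MM$ be the span of the monomials $z_iz_jz_l$ with $i<j<l$. Its elements satisfy \eqref{eq:S1} and \eqref{eq:S2} with equality, so $\Sc+\MM=\Sc$. We set $U:=(1,2)^N$ and
\[
	\|R\|_U:=\sup_U|R|,\qquad[R]:=\min_{M\in\MM}\|R-M\|_U.
\]

\begin{lemma}\label{lem:harnack}
For each compact set $W\subset O$, there is a constant $C_W$ such that, for every $R\in\Sc$, all derivatives of $R$ of order $0,\dots,3$ are bounded on $W$ by $C_W\|R\|_U$.
\end{lemma}
\begin{proof}
Assume that $|R|\leq\beta$ on a closed ball in $O$ with center $z$ and radius $3h$. For a unit vector $v$, put $\phi(s):=R(z+sv)$. The third difference quotients of $\phi$ with step $h$ on $[-3h,0]$ and on $[0,3h]$ have modulus at most $8\beta/h^3$, and they are values of $\phi'''$ on these intervals. As $\phi'''$ is nonincreasing by \eqref{eq:S1}, we get $|\phi'''(0)|\leq8\beta/h^3$. This bounds $D^3R(z)$ by polarization, and the lower derivatives by \eqref{eq:euler}. Thus, local bounds on $R$ imply local bounds on its derivatives up to order $3$.

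Call an open set $V\subset O$ controlled if the assertion holds for all compact $W\subset V$. By the above, $U$ is controlled. From \eqref{eq:S1} and \eqref{eq:S2}, we have
\[
	0\leq\partial_i^3R(z+se_i)\leq\partial_i^3R(z)\qquad(s\geq0).
\]
Hence, Taylor's formula bounds $|R(z+se_i)|$ by a constant multiple of $(1+s)^3\|\mathsf j^3R(z)\|$. So if $V$ is controlled, then $V+\R_+e_i$ is controlled. Applying this for $i=1,\dots,N$ shows that $(1,\infty)^N$ is controlled, and homogeneity yields the claim.
\end{proof}

Let $E$ be the space of $C^2$ functions on $O$ which are homogeneous of degree $3$, with locally uniform convergence of the derivatives up to order $2$. Denote the closure of $\Sc$ in $E$ by $\overline\Sc$. Lemma~\ref{lem:harnack} and the Arzel\`a--Ascoli theorem show that
\begin{equation}\label{eq:compact}
	\{R\in\overline\Sc\,|\,\|R\|_U\leq1\}\ \text{ is compact},\qquad\{R\in\overline\Sc\,|\,[R]=0\}=\MM.
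\end{equation}
Conditions \eqref{eq:S1} and \eqref{eq:S2} pass to limits in the sense of distributions. Thus, smooth elements of $\overline\Sc$ belong to $\Sc$.

The following rigidity statement is the core of the argument. Its proof uses a common eigenvector of commuting operators which preserve a cone, an idea going back to Krein and Rutman \cite{KR}.

\begin{lemma}\label{lem:rigid}
If $R\in\overline\Sc$ satisfies $\partial_i^2R\leq0$ on $O$ for $i=1,\dots,N$, then $R\in\MM$.
\end{lemma}
\begin{proof}
Let $\NN$ be the closed convex cone of all such functions. It satisfies $\NN+\MM=\NN$. Suppose that $\NN\neq\MM$.

\emph{Step 1: A compact base.} The continuous linear functional $\Lambda(R):=-\sum_i\int_U\partial_i^2R$ vanishes on $\MM$ and is nonnegative on $\NN$. Let $R\in\NN$ satisfy $\Lambda(R)=0$. Then, on the box $U$, the function $R$ is affine in each variable and hence a polynomial. By Euler's identity, this polynomial lies in $\MM$. So $[R]=0$, and $R\in\MM$ by \eqref{eq:compact}.

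We pass to the locally convex space $E/\MM$. By \eqref{eq:compact}, the set $\{R\in\NN/\MM\,|\,[R]=1\}$ is compact, and $\Lambda$ is positive on it. Therefore, $B:=\{R\in\NN/\MM\,|\,\Lambda(R)=1\}$ is nonempty, convex, and compact.

\emph{Step 2: A common eigenvector.} For $t\in O$, set $(T_tR)(z):=R(t_1z_1,\dots,t_Nz_N)$. These operators are invertible, commute, and preserve $\NN$ and $\MM$. By the Schauder--Tychonoff theorem, the map $R\mapsto T_tR/\Lambda(T_tR)$ has a fixed point in $B$. This is an eigenvector of $T_t$. The intersection of $B$ with the associated eigenspace is nonempty, convex, compact, and preserved by the corresponding maps for all other $t$.

Repeat this argument for the $2N$ vectors $t$ which have one entry in $\{2,3\}$ and all other entries equal to $1$. They generate a dense subgroup of the multiplicative group $O$. By continuity, we obtain $R\in B$ with $T_tR=\chi(t)R$ in $E/\MM$ for all $t\in O$. Here, $\chi(t)=\Lambda(T_tR)$ is positive, continuous, and multiplicative. Thus, $\chi(t)=t^a:=\prod_it_i^{a_i}$ for some $a\in\R^N$, and homogeneity gives $\sum_ia_i=3$.

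\emph{Step 3: Its form.} Choose a representative $R\in\NN\setminus\MM$, and put $\theta_i:=z_i\partial_i$. Differentiating $T_tR-t^aR\in\MM$ at $t=\mathbf 1:=(1,\dots,1)$ yields $M_i:=(\theta_i-a_i)R\in\MM$. Clearly, $(\theta_j-a_j)M_i=(\theta_i-a_i)M_j$.

Let $z^\alpha$ be one of the monomials spanning $\MM$, with $\alpha\neq a$, and let $\mu_i$ be its coefficient in $M_i$. Then $(\alpha_j-a_j)\mu_i=(\alpha_i-a_i)\mu_j$, so $\mu=c_\alpha(\alpha-a)$ for some $c_\alpha\in\R$. Subtracting $c_\alpha z^\alpha$ from $R$ removes this monomial from all $M_i$. We may thus assume $M_i=\beta_iz^a$, where $\beta=0$ unless $a\in\{0,1\}^N$. Integration gives
\[
	R(z)=z^a\Bigl(c+\sum_i\beta_i\log z_i\Bigr)
\]
for some $c\in\R$, and $\sum_i\beta_i=0$ by homogeneity. In particular, $R\in\Sc$.

\emph{Step 4: The contradiction.} For $I\subset\{1,\dots,N\}$, let $\mathbf 1_I$ be its indicator vector, and put $a_I:=\sum_{i\in I}a_i$ and $\beta_I:=\sum_{i\in I}\beta_i$. With $\pi_j(s):=s(s-1)\cdots(s-j+1)$, we have
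\[
	D^jR(\mathbf 1)[\mathbf 1_I]^j=c\,\pi_j(a_I)+\beta_I\,\pi_j'(a_I).
\]

First, let $a\in\{0,1\}^N$, so that exactly three entries equal $1$. Then \eqref{eq:S1} gives $\beta_I\pi_4'(a_I)\leq0$, where $\pi_4'(0)=-6$, $\pi_4'(1)=2$, and $\pi_4'(2)=-2$. For distinct $i,j$ with $a_i=a_j=1$, we obtain $\beta_i,\beta_j\leq0$ and $\beta_i+\beta_j\geq0$, so both vanish. For $a_i=0$, we obtain $\beta_i\geq0$. As the entries of $\beta$ sum to zero, $\beta=0$. Hence $R\in\MM$, which is a contradiction.

From now on, $a\notin\{0,1\}^N$, so $R=cz^a$ with $c\neq0$. Let $c>0$. Then $\partial_i^2R\leq0$ gives $a\in[0,1]^N$, and some $a_i$ lies in $(0,1)$. There is a set $I$ with $1<a_I<2$. Indeed, if some $a_j$ equals $1$, take $I=\{i,j\}$. Otherwise, take the first partial sum of $a$ which exceeds $1$. Now $c\,\pi_4(a_I)>0$ contradicts \eqref{eq:S1}.

Finally, let $c<0$. Then $\partial_i^2R\leq0$ shows that no entry of $a$ lies in $(0,1)$, and \eqref{eq:S2} gives $a_I\leq2$ whenever $|I|\leq2$. Since the entries sum to $3$, at least two of them are positive, and it follows that all positive entries equal $1$. As $a\notin\{0,1\}^N$, some entry is negative. So at least four entries equal $1$, say the first four. For $v:=e_1+e_2+e_3-e_4$, we get $R(\mathbf 1+sv)=c(1+s)^3(1-s)$. Its fourth derivative is $-24c>0$, contradicting \eqref{eq:S1}.
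\end{proof}

By compactness, Lemma~\ref{lem:rigid} has a finite version which tolerates perturbations.

\begin{lemma}\label{lem:test}
There are a finite set $Z\subset O$ and $\eta\in(0,1)$, depending only on $N$, with the following property. For each $R\in\Sc$ and each matrix $G$ with $\|G-I\|\leq\eta$, we have $G^{-1}Z\subset O$, and $\partial_i^2R(G^{-1}z)\geq0$ for some $z\in Z$ and some $i$.
\end{lemma}
\begin{proof}
Let $Z_j:=\{1/j,2/j,\dots,j\}^N$. Choose $\eta_j\in(0,1)$ so small that $\|G-I\|\leq\eta_j$ implies $G^{-1}z\in O$ and $\|G^{-1}z-z\|\leq1/j$ for all $z\in Z_j$. Suppose that no pair $(Z_j,\eta_j)$ works. Then there are $R_j\in\Sc$ and $G_j$ with $\|G_j-I\|\leq\eta_j$ such that $\partial_i^2R_j<0$ on $G_j^{-1}Z_j$ for all $i$.

In particular, $R_j\notin\MM$. After subtracting an element of $\MM$ and rescaling, we may assume $\|R_j\|_U=[R_j]=1$. By \eqref{eq:compact}, a subsequence converges in $E$ to some $R\in\overline\Sc$ with $[R]=1$. Each point of $O$ is a limit of points of $G_j^{-1}Z_j$. So $\partial_i^2R\leq0$ on $O$ for all $i$, which contradicts Lemma~\ref{lem:rigid}.
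\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}\label{sec:cover}

We first find one point $z$ which serves a fixed fraction of any given distribution of points $y$. Then we combine the minimax theorem with an $\varepsilon$-net, following the scheme of Alon and Kleitman \cite{AK}.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
If $K$ is a singleton, the claim follows from $Q_zf(z)=f(z)$. Otherwise, we restrict $f$ to the affine hull of $K$ and subtract a constant. Thus, we may assume that $K\subset\R^{N-1}$ has nonempty interior, $2\leq N\leq m+1$, and $\min_Kf=0$. It suffices to find a bound $k$ depending only on $N$.

\emph{Step 1: Homogenization.} On the convex cone $C:=\{(\tau y,\tau)\,|\,y\in K,\ \tau>0\}$, define $\Phi(\tau y,\tau):=\tau^3f(y)$. The same formula defines $\Phi$ as a smooth function near $C$. It is homogeneous of degree $3$ and nonnegative on $C$. Given $\zeta\in C$, every $v\in\R^N$ is the sum of a multiple of $\zeta$ and a vector with last entry zero. So \eqref{eq:euler} with $j=4$ gives $D^4\Phi(\zeta)[v]^4\leq0$. Writing $(y,1)=(z,1)+(y-z,0)$, we also obtain from \eqref{eq:euler} that
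\begin{equation}\label{eq:hess}
	D^2\Phi(z,1)[(y,1)]^2=6\,Q_zf(y)\qquad(y,z\in K).
\end{equation}
We say that $\zeta\in C$ \emph{covers} $\omega\in C$ if $D^2\Phi(\zeta)[\omega]^2\geq0$. This relation is unaffected by positive rescaling of $\zeta$ or $\omega$, and we use it for points of $K$ via $y\mapsto(y,1)$. By \eqref{eq:hess}, we have to cover $K$ by $k$ points.

Let $Y$ be an invertible matrix with columns in $C$, and set $R(z):=\Phi(Yz)$. Then $R$ satisfies \eqref{eq:S1}. For $z\in O$ and $v\in\R^N_+\setminus\{0\}$, Taylor's formula on the segment from $z$ to $v$ gives
\[
	\tfrac16D^3R(z)[v]^3\geq\Phi(Yv)\geq0.
\]
Hence, $R\in\Sc$.

\emph{Step 2: Covering a fixed fraction.} We claim that there is $c=c(N)>0$ such that, for each set $\Omega\subset C$ as in Proposition~\ref{prop:tools}\,\ref{it:forster}, some $\zeta\in C$ covers at least $c|\Omega|$ elements of $\Omega$.

The covering relation and the last part of Step~1 are invariant under linear changes of coordinates. So we may assume that $\Omega$ consists of unit vectors with $\sum_\omega\omega\omega^\top=(|\Omega|/N)I$. For any unit vector $e$, the mean of $(e^\top\omega)^2$ over $\Omega$ is $1/N$. Hence, at least $|\Omega|/(2N)$ elements satisfy $(e^\top\omega)^2\geq1/(2N)$.

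Take $Z$ and $\eta$ from Lemma~\ref{lem:test}. Let $\gamma$ bound $\|Y^{-1}\|$ for all $N\times N$ matrices $Y$ with unit columns and $|\det Y|\geq(2N)^{-N/2}$. Partition the unit sphere into $\sigma=\sigma(N)$ parts of diameter at most $\eta/(\gamma\sqrt N)$.

For $i=1,\dots,N$, choose a unit vector $e$ orthogonal to the previously selected $\omega_1,\dots,\omega_{i-1}$. Among the elements of $\Omega$ with $(e^\top\omega)^2\geq1/(2N)$, at least $|\Omega|/(2N\sigma)$ lie in one part. Call their set $\Omega_i$, and pick $\omega_i\in\Omega_i$. By construction, $Y_0:=(\omega_1,\dots,\omega_N)$ has $|\det Y_0|\geq(2N)^{-N/2}$.

Let $Y$ be any matrix whose $i$th column $y_i$ belongs to $\Omega_i$ for each $i$. Then $G:=Y_0^{-1}Y$ satisfies $\|G-I\|\leq\eta$, so $Y$ is invertible. Lemma~\ref{lem:test}, applied to $R=\Phi\circ Y$, gives $z\in Z$ and $i$ with
\[
	0\leq\partial_i^2R(G^{-1}z)=D^2\Phi(Y_0z)[y_i]^2.
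\]
Thus, it is impossible to choose from each $\Omega_i$ an element which no point of $Y_0Z\subset C$ covers. So one of the sets $\Omega_i$ is entirely covered by $Y_0Z$. The claim follows with $c:=1/(2N\sigma|Z|)$.

\emph{Step 3: Arbitrary weights.} Let $\nu$ be a finitely supported probability measure on $K$. As $K$ is convex with nonempty interior, $\nu$ is a weak limit of uniform distributions $\nu_j$ on finite subsets of $K$ with at least $N$ points, any $N$ of which are affinely independent. By Step~2, some $z^j\in K$ covers a set of $\nu_j$-measure at least $c$. We may assume $z^j\to z$. The set of pairs $(z',y)\in K\times K$ such that $z'$ covers $y$ is closed. The portmanteau theorem, applied to $\delta_{z^j}\otimes\nu_j$, shows that $z$ covers a set of $\nu$-measure at least $c$.

\emph{Step 4: A bounded cover.} Fix a finite set $K'\subset K$. It has only finitely many subsets, so the minimax theorem for matrix games applies. By Step~3, it yields a finitely supported probability measure $\mu$ on $K$ with
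\[
	\forall y\in K'\colon\quad\mu(\{z\,|\,z\text{ covers }y\})\geq c.
\]
By \eqref{eq:hess}, $z$ covers $y$ if and only if the matrix $\nabla^2\Phi(z,1)$ lies in a closed halfspace determined by $y$. Apply Proposition~\ref{prop:tools}\,\ref{it:net} to the image of $\mu$ under $z\mapsto\nabla^2\Phi(z,1)$. This shows that $K'$ is covered by $k=k(N)$ points of $K$.

Consequently, the closed sets
\[
	\{(z_1,\dots,z_k)\in K^k\,|\,\max_jQ_{z_j}f(y)\geq0\},\qquad y\in K,
\]
have the finite intersection property. Since $K^k$ is compact, they have a common point.
\end{proof}

\subsection{A Wolfe-type dual problem under a stronger assumption}

The number $k(m)$ comes from a compactness argument. For an important subclass, one point per face suffices if third derivatives are used. Call $f$ \emph{Hessian-concave} on $K$ if $y\mapsto v^\top\nabla^2f(y)v$ is concave on $K$ for each $v\in\R^m$.

This implies $4$-concavity. It holds for every sum of a cubic polynomial and terms $\phi(a^\top y)$ with $\phi''''\leq0$. Examples are indefinite quadratic costs with economies of scale of the form $\log(1+y_i)$ or $\sqrt{1+y_i}$ on $K\subset\R^m_+$. The proof below exploits convexity of the region where the Hessian is positive semidefinite, as Ahmadi and Zhang \cite{AZ} do for cubic polynomials.

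\begin{proposition}\label{prop:wolfe}
Let $f$ be smooth near and Hessian-concave on a nonempty polytope $K$, and let $t\in\R$. Then $t\leq\min_Kf$ if and only if, for each face $\Sigma$, there are $z\in\Sigma$, $\alpha\geq0$, and a positive semidefinite matrix $\Theta$ with range in $L_\Sigma$ such that $\alpha+\operatorname{tr}\Theta=1$, the matrix $\alpha\nabla^2f(z)$ is positive semidefinite on $L_\Sigma$, and the function $\mathcal L:=\alpha(f-t)-\langle\Theta,\nabla^2f\rangle$ satisfies
\begin{equation}\label{eq:wolfe}
	\mathcal L(z)\geq0,\qquad\nabla\mathcal L(z)^\top(w-z)\geq0\quad\forall w\in\Sigma.
\end{equation}
\end{proposition}
\begin{proof}
Assume that the conditions hold but $\min_Kf<t$. Let $\Sigma$ be a face of least dimension containing a minimizer $y$. Then $y$ lies in its relative interior, so $\nabla^2f(y)$ is positive semidefinite on $L_\Sigma$.

If $\alpha>0$, Hessian-concavity shows that $\nabla^2f$ is positive semidefinite on $L_\Sigma$ along the segment from $z$ to $y$. Thus, $\mathcal L$ is convex on this segment, and \eqref{eq:wolfe} gives $\mathcal L(y)\geq0$. This contradicts $\mathcal L(y)\leq\alpha(f(y)-t)<0$.

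If $\alpha=0$, then $\mathcal L$ is convex on $\Sigma$, and \eqref{eq:wolfe} gives $\langle\Theta,\nabla^2f\rangle\leq0$ on $\Sigma$. As $\operatorname{tr}\Theta=1$, the function $f-\varepsilon\|\cdot\|^2$ has no minimizer in the relative interior of $\Sigma$ for any $\varepsilon>0$. Letting $\varepsilon\downarrow0$ yields a minimizer of $f$ in a proper face of $\Sigma$, again a contradiction.

Conversely, let $t\leq\min_Kf$. For a vertex, take $\alpha=1$ and $\Theta=0$. For any other face $\Sigma$, consider
\[
	\min_y\{f(y)\,|\,y\in\Sigma,\ \nabla^2f(y)\text{ is positive semidefinite on }L_\Sigma\}.
\]
Its constraints are convex. If $\nabla^2f$ is positive definite on $L_\Sigma$ at some point of $\Sigma$, then Slater's condition holds. A minimizer $z$ then satisfies the KKT conditions with a matrix multiplier, see \cite[Section~3.1]{BS}. After normalization, these give the required conditions with $\alpha>0$, as $\mathcal L(z)=\alpha(f(z)-t)\geq0$ by complementarity.

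Otherwise, the minimax theorem for the concave-linear function $(y,\Theta)\mapsto\langle\Theta,\nabla^2f(y)\rangle$ yields an admissible $\Theta$ of trace one with $\langle\Theta,\nabla^2f\rangle\leq0$ on $\Sigma$. Take $\alpha=0$, and let $z$ minimize $\mathcal L$ over $\Sigma$.
\end{proof}

The second condition in \eqref{eq:wolfe} can be written with multipliers for the linear constraints. For a fixed polytope $K$, the choice $t=f(x,y)$ therefore gives a concrete single-level reformulation with one copy of the follower's variable per face.

\section{Classification of the modeling classes}\label{sec:class}

\subsection{An obstruction to finite duality}

In this section, closures refer to locally uniform convergence. The following dilation argument is familiar from the approximation theory of neural networks, see \cite{LLPS}.

\begin{lemma}\label{lem:blowup}
Let $\DD$ be a closed convex cone of continuous functions on $\R^m$ which is invariant under invertible affine substitutions and contains $\PP_{j-1}$. Let $f\in\DD$ be smooth, and let $\gamma:=D^jf(w)[v]^j$ for some $w,v\in\R^m$. Then $\gamma\ell^j\in\DD$ for every linear form $\ell$.
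\end{lemma}
\begin{proof}
Singular affine maps are limits of invertible ones, so $y\mapsto f(w+\varepsilon\ell(y)v)$ belongs to $\DD$. Subtract its Taylor polynomial of degree $j-1$ at the origin, multiply by $j!\,\varepsilon^{-j}$, and let $\varepsilon\downarrow0$.
\end{proof}

The powers $\ell^j$ span the homogeneous polynomials of degree $j$. Hence, $\PP_j\subset\DD$ as soon as both signs of $\gamma$ occur.

\begin{proposition}\label{prop:obstruction}
Let $m\geq2$, and let $\CC$ be a modeling class contained in no $\PP_d$. Let $B$ be a closed ball centered at the origin, and let $K\subset B$ be compact. Assume that the closure of $\CC$ contains a function $f_0$ which is invariant under rotations of the $(y_1,y_2)$-plane and satisfies $\min_Bf_0=0$ and
\[
	T:=\{y\in B\,|\,f_0(y)\leq\tfrac12\}\subset K\setminus\{y\,|\,y_1=y_2=0\}.
\]
Then $\CC$ has no finite duality on $K$.
\end{proposition}
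\begin{proof}
For each $j$, some member of $\CC$ has a nonzero $j$th derivative. By Lemma~\ref{lem:blowup} and induction, the closure of the linear space $\CC-\CC$ contains all polynomials.

Fix $J\geq1$, set $L:=J+1$, and let $\rho$ be the rotation of the $(y_1,y_2)$-plane by $2\pi/L$. The orbit of each $y\in T$ under $\rho$ has $L$ points. By the above, there are finitely many members of $\CC$ whose restrictions to this orbit span $\R^L$. The same functions work for all nearby $y$. As $T$ is compact, one family $h_1,\dots,h_q\in\CC$ works for all $y\in T$.

Choose $f_1\in\CC$ and $\delta>0$ such that $f_1+\delta\sum_ih_i$ differs from $f_0$ by less than $1/4$ on $B$. Then
\[
	f:=\frac1L\sum_{l=0}^{L-1}\Bigl(f_1+\delta\sum_{i=1}^qh_i\Bigr)\circ\rho^l
\]
belongs to $\CC$, is invariant under $\rho$, and satisfies $|f-f_0|<1/4$ on $B$. Its minimizers over $B$ lie in $T\subset K$. Hence, an entire orbit in $T$ consists of minimizers of $f$ over $K$.

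Let $\lambda_1,\dots,\lambda_J$ be any linear functionals. Their common kernel in the span of $h_1,\dots,h_q$ has codimension at most $J<L$. So it contains a function $h$ which is nonzero, say negative, at some point of that orbit. For small $\varepsilon>0$, we have $f+\varepsilon h\in\CC$, because each $h_i$ appears in $f$ with the positive coefficient $\delta/L$. The functionals do not distinguish $f+\varepsilon h$ from $f$, but $\min_K(f+\varepsilon h)<\min_Kf$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\ref{it:ref}$\Rightarrow$\ref{it:dual}: Let $K$ be an $m$-dimensional simplex, described by $p$ inequalities. Given $f\in\CC$, choose a minimizer $y$ and a solution $(z,u)$ of \eqref{eq:H}. Let $h\in\CC$ have the same derivatives of order $0,\dots,r$ as $f$ at $y,z_1,\dots,z_\kappa$. Then \eqref{eq:H} holds for $h$ as well, so $\min_Kh=h(y)=f(y)$.

\ref{it:dual}$\Rightarrow$\ref{it:four}: Suppose that \ref{it:four} fails, and let $\DD$ be the closure of $\CC$. We apply Lemma~\ref{lem:blowup} three times. Since $\CC$ has a nonconvex and a nonconcave member, $\PP_2\subset\DD$. Since $\CC\not\subset\PP_2$, some third directional derivative is nonzero. Replacing $v$ by $-v$ changes its sign, so $\PP_3\subset\DD$. Since some member of $\CC$ is not $4$-concave, $\DD$ contains $\ell^4$ for every linear form $\ell$. The identity
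\[
	(y_1^2+y_2^2)^2=\tfrac16(y_1+y_2)^4+\tfrac16(y_1-y_2)^4+\tfrac23y_1^4+\tfrac23y_2^4
\]
now shows that $\DD$ contains
\[
	f_0(y):=(y_1^2+y_2^2-1)^2+\sum_{i\geq3}y_i^2.
\]
Let $K$ be a polytope with nonempty interior. After an affine change of variables, which preserves $\CC$, it contains the ball of radius $2$ about the origin. Proposition~\ref{prop:obstruction} applies with any ball $B\supset K$ centered at the origin, so \ref{it:dual} fails.

\ref{it:four}$\Rightarrow$\ref{it:ref}: By Proposition~\ref{prop:tools}\,\ref{it:tarski}, it suffices to find a first-order formula in $A$, $b$, $y$, the points $z_j$, and the derivatives of $f$ at $y$ and the $z_j$, which can be satisfied by some choice of the $z_j$ exactly when $y\in K$ is optimal.

For convex functions, we take the formula
\[
	\forall w\in K\colon\quad\nabla f(y)^\top(w-y)\geq0.
\]
For concave functions, we use $\binom pm$ points and require that each vertex of $K$ equals some $z_j$ with $f(z_j)\geq f(y)$. For $\CC\subset\PP_d$, the function $f$ is its Taylor polynomial at $y$, so optimality itself is a formula in $A$, $b$, $y$, and $\mathsf j^df(y)$.

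For $4$-concave functions, let $\Sigma_I:=\{w\in K\,|\,(Aw)_i=b_i\ \forall i\in I\}$ for $I\subset\{1,\dots,p\}$. The nonempty sets $\Sigma_I$ are exactly the faces of $K$. We use $2^pk(m)$ points $z_{I,j}$ and the formula
\[
	\forall I\ \ \forall w\in\Sigma_I\ \ \exists j\in\{1,\dots,k(m)\}\colon\quad z_{I,j}\in\Sigma_I,\quad Q_{z_{I,j}}f(w)\geq f(y).
\]
It can be satisfied if and only if \eqref{eq:D} has a feasible point with $t=f(y)$. Indeed, empty sets $\Sigma_I$ impose no condition, and points $z_{I,j}$ outside a nonempty $\Sigma_I$ may be replaced by arbitrary points of $\Sigma_I$. By Theorem~\ref{thm:duality}, this is equivalent to optimality of $y$.

It remains to treat the unit ball $K$. For convex functions, the value and the gradient at a minimizer give a finite duality. For $\PP_d$, the coefficients do. If $\CC$ has a nonconvex member and lies in no $\PP_d$, then its closure contains $f_0(y):=1-y_1^2-y_2^2$ by Lemma~\ref{lem:blowup}. Proposition~\ref{prop:obstruction} with $B=K$ completes the proof.
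\end{proof}

\subsection{A brief comparison}

Table~\ref{tab:comp} summarizes the classification. A single convex quadratic constraint destroys the concave and the $4$-concave duality. Thus, if lower-level problems over balls are to be covered, the convexity requirement recorded in \cite{DM} is unavoidable for every modeling class contained in no $\PP_d$. For bounded polyhedral feasible sets, it is not.

\begin{table}[ht]
\centering
\begin{tabular}{l|lcc}
\toprule
modeling class & data used by the certificate & polytopes & balls\\
\midrule
convex & $\mathsf j^1f$ at one point & $\checkmark$ & $\checkmark$\\
concave & $f$ at the vertices & $\checkmark$ & $\times$\\
$4$-concave & $\mathsf j^2f$ at $k(m)$ points per face & $\checkmark$ & $\times$\\
$\PP_d$ & $\mathsf j^df$ at one point & $\checkmark$ & $\checkmark$\\
contained in none of these & & $\times$ & $\times$\\
\bottomrule
\end{tabular}
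\caption{Existence of a finite duality on full-dimensional sets in $\R^m$, $m\geq2$.}
\label{tab:comp}
\end{table}

\section{Conclusions}\label{sec:concl}

We have determined all modeling classes of smooth objective functions in dimension at least two for which a lower-level problem over a polytope can be replaced by finitely many explicit constraints. Apart from the convex, concave, and polynomial cases, only $4$-concave functions have this property, and they obey a strong duality theorem of second order.

Several questions remain. Our proof gives no explicit value for $k(m)$. The reformulations are large, which is to be expected since the class contains all nonconvex quadratic programs. They also contain implicit variables, and we make no claim about their local minimizers or about constraint qualifications, the two issues raised in \cite{DM}. Finally, classes which are not closed under addition, such as the quasi-convex functions behind Mond--Weir duality, lie outside our classification.

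\end{document}
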